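# Decentralized Social Optima in Robust Mean Field LQG Control: Below and Beyond the Feedback Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** – This paper considers the mean field LQG social control model of Wang, Huang and Zhang, in which a common drift acts as an adversary. Their $O(1/\sqrt N)$ optimality estimate holds the control process fixed while the drift varies. For that criterion we obtain the finite-horizon rate $O(1/N)$ under fewer assumptions. We then treat the problem in which own-state feedback stays in the loop, assuming nondegenerate noise and a finite centralized value. On finite and discounted infinite horizons, decentralized laws approach the centralized value if and only if a gain $\mu$ is at most one. For $\mu>1$ and a finite horizon, the limiting loss is given by a mixed $H_2/H_\infty$ problem, and a finite-dimensional linear law is asymptotically optimal among all decentralized laws. This is proved under a convexity condition on the coupling in the dynamics, and for arbitrary coupling when $\mu$ is near one. On the infinite horizon, under further stability conditions, the limiting loss just above the threshold has exact order $e^{-\rho T_*}$, where $\rho$ is the discount rate and $T_*$ is a Riccati escape time.

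## I. Introduction

### A. Background and Motivation

In mean field social control, many weakly coupled agents minimize the sum of their costs using local information. Huang, Caines and Malhamé [2] obtained asymptotically optimal strategies for LQG models. Arabneydi and Mahajan [3] solved the team problem with a shared mean, and a loss of $O(1/N)$ per agent without sharing was established in [3], [4].

A common adversarial drift was studied for games in [5] and for social optima by Wang, Huang and Zhang [1]. The main finite-horizon theorem of [1] gives a loss of $O(1/\sqrt N)$. It assumes uniform concavity in the drift, solvability of a consistency system and of a nonsymmetric Riccati equation, and convexity of a reduced problem. Indefinite state weights were treated in [6], local disturbances in [7], [8], and uncertain volatility in [9]. See also [10] for minmax teams with a shared mean, [11] for nonlinear robust mean field control, and [12] for a hidden common state that is not adversarial.

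These works give sufficient conditions for optimality or near-optimality. To our knowledge, they do not determine the best decentralized law against a common adversary when the centralized value is out of reach.

### B. Challenge and Contribution

The proof in [1] maximizes over the drift with the control *process* fixed. A feedback *law* reacts to the drift, and the adversary can exploit the reaction. Section IV gives a model satisfying all the finite-horizon hypotheses of [1] in which every decentralized feedback law loses a fixed amount per agent. Optimality must then be proved directly against all nonlinear laws with memory.

The contributions are as follows. In (ii)–(iv), the noise is nondegenerate and the centralized value is finite.

(i) For the finite-horizon criterion of [1], uniform concavity alone gives the rate $O(1/N)$ (Theorem 2.2).

(ii) For feedback laws, $\mu\le1$ is necessary and sufficient for approaching the centralized value, on both horizons (Theorems 2.3 and 3.1).

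(iii) Beyond this threshold we find the exact limiting loss and an asymptotically optimal linear law. On a finite horizon this requires a convexity condition, which is automatic without coupling in the dynamics, or $\mu$ near one (Theorem 2.3). An infinite-horizon version holds under convexity and stability conditions (Theorem 3.1).

(iv) Under stability conditions, the infinite-horizon loss near the threshold has exact order $e^{-\rho T_*}$. It is smaller than every power of $\mu-1$ (Theorem 3.2).

Several tools are borrowed. The splitting into mean and deviations is used in [3], [10]. The bounded real lemma and the Youla parametrization are standard [13], and mixed $H_2/H_\infty$ design is classical [14]. Our lower bound follows the method of least favorable Gaussian priors [15], [16] and Radner's stationarity argument [17].

### C. Organization and Notation

Sections II and III treat the finite and infinite horizons. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

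*Notation:* $|\cdot|$ is the Euclidean or spectral norm, $|x|_Q^2=x^\top Qx$, and $y^{(N)}=\frac1N\sum_iy_i$. For processes and functions, $\|y\|_t^2=\mathbb E\int_0^t|y|^2ds$ and $\|y\|=\|y\|_T$, with inner product $\langle\cdot,\cdot\rangle$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. $L^2_{\mathcal F}$ is the space of square integrable processes progressive for the filtration of all initial states and noises. Constants $c,C>0$ do not depend on $N$.

## II. Robust Social Control over a Finite Horizon

Agent $i$ has state $x_i\in\mathbb R^n$ and control $u_i\in\mathbb R^r$, with
$$dx_i=(Ax_i+Bu_i+Gx^{(N)}+f)dt+\sigma dW_i,\tag{1}$$
$$J_i=\tfrac12\mathbb E\int_0^T\big(|x_i-\Gamma x^{(N)}-\eta|_Q^2+|u_i|_{R_1}^2-|f|_{R_2}^2\big)dt+\tfrac12\mathbb E|x_i(T)|_H^2 .\tag{2}$$
The $W_i$ are independent Brownian motions. The following basic assumptions of [1] hold throughout.

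**(A0)** The initial states are independent of each other and of the $W_i$. They have mean $\bar x_0$ and uniformly bounded second moments.

**(A1)** $Q\ge0$, $H\ge0$, $R_1>0$, $R_2>0$.

A *law* $\gamma$ gives the controls as nonanticipative measurable functionals of the states and noises. We require its closed loop to be well posed. That is, for every drift $f=\Theta(t)x^{(N)}+f_0$, with $\Theta$ bounded and deterministic and $f_0\in L^2_{\mathcal F}$, there is a unique strong solution on each $[0,t]$, and $u_i\in L^2_{\mathcal F}$. Fixed processes and Lipschitz path functionals qualify. A law is *decentralized* if each $u_i$ depends only on the past of $x_i$. Different agents may use different functionals.

Put
$$J^{\rm wo}(\gamma)=\sup_{f\in L^2_{\mathcal F}}\sum_iJ_i,\qquad V_N=\frac1N\inf_\gamma J^{\rm wo}(\gamma),\qquad \Delta_N(\gamma)=\frac1NJ^{\rm wo}(\gamma)-V_N .$$

**Problem (PF):** Minimize $J^{\rm wo}$ over decentralized laws.

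We write $\Delta_N^*$ for the infimum of $\Delta_N$ over decentralized laws.

Let $B_1=BR_1^{-1/2}$, $B_2=R_2^{-1/2}$, $S=B_1B_1^\top-R_2^{-1}$ and $\hat Q=(I-\Gamma)^\top Q(I-\Gamma)$. Consider
$$\begin{aligned}
&\dot K+A^\top K+KA-KB_1B_1^\top K+Q=0, &&K(T)=H,\\
&\dot\Pi+(A+G)^\top\Pi+\Pi(A+G)-\Pi S\Pi+\hat Q=0, &&\Pi(T)=H,\\
&\dot\phi+(A+G-S\Pi)^\top\phi=(I-\Gamma)^\top Q\eta, &&\phi(T)=0,\\
&\dot\phi_0=\phi^\top S\phi-|\eta|_Q^2, &&\phi_0(T)=0.
\end{aligned}\tag{3}$$
We use two further assumptions.

**(H1)** The equation for $\Pi$ has a solution on $[0,T]$.

**(H2)** $\sigma\sigma^\top>0$. In this case put $\Xi=(\sigma\sigma^\top)^{-1}$.

### A. The Worst-Case Drift under Feedback

Assume (H1). Let $\dot{\bar x}=(A+G)\bar x-S(\Pi\bar x+\phi)$ with $\bar x(0)=\bar x_0$, and define
$$\hat\gamma(t,x_i)=-R_1^{-1}B^\top\big[K(x_i-\bar x)+\Pi\bar x+\phi\big].\tag{4}$$
Set
$$\bar A=A-B_1B_1^\top K,\quad D=B_1^\top(\Pi-K),\quad M=G+R_2^{-1}\Pi,\quad F=\bar A+M .$$
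For arbitrary controls and drift, introduce $e_i=x_i-\bar x$, $\xi=e^{(N)}$, and
$$v_i=R_1^{1/2}\big(u_i-\hat\gamma(t,x_i)\big),\qquad B_2w=f-R_2^{-1}(\Pi x^{(N)}+\phi),\qquad z=v^{(N)}+D\xi .$$
Then (1) becomes
$$de_i=(\bar Ae_i+B_1v_i+g)dt+\sigma dW_i,\qquad g=M\xi+B_2w.\tag{5}$$
Finally, let
$$\mathcal E_t=\frac1N\sum_i\|v_i-v^{(N)}\|_t^2+\|z\|_t^2-\|w\|_t^2.\tag{6}$$

**Proposition 2.1.** Under (H1), $\frac1N\sum_iJ_i=V_N+\frac12\mathcal E_T$. Moreover, every law satisfies
$$2\Delta_N(\gamma)=\sup_{t,f}\mathcal E_t .\tag{7}$$

*Proof.* For $\mathbf x=(x_1,\dots,x_N)$ define $U$ by
$$2U(t,\mathbf x)=\frac1N\sum_i|x_i-x^{(N)}|_K^2+|x^{(N)}|_\Pi^2+2\phi^\top x^{(N)}+\phi_0+\int_t^T\operatorname{tr}\sigma^\top\Big(\frac{N-1}NK+\frac1N\Pi\Big)\sigma\,ds .$$
The average of (2) splits into a cost for the deviations $(x_i-x^{(N)},u_i-u^{(N)})$ and a cost for the means. Itô's formula and completion of squares in each part give
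$$\frac1N\sum_iJ_i=\mathbb EU(0,\mathbf x(0))+\tfrac12\mathcal E_T .$$
The centralized law $v_i=-D\xi$ makes $\mathcal E_T\le0$, and the drift $w=0$ makes $\mathcal E_T\ge0$. Hence $V_N=\mathbb EU(0,\mathbf x(0))$. Switching to $w=0$ at time $t$ gives $\mathcal E_T\ge\mathcal E_t$, which proves (7). $\square$

**Remark 2.1.** Under (H2), assumption (H1) is necessary for any law to have finite cost. Suppose $\Pi$ escapes at $t_0\ge0$. Use $f=0$ until $s>t_0$ and $w=0$ afterwards. Since $K$ and the deterministic game value $|x|_\Pi^2+2\phi^\top x+\phi_0$ are nonnegative, the average cost is at least $\frac1{2N}\int_s^T\operatorname{tr}(\sigma^\top\Pi\sigma)dt$. This diverges as $s\downarrow t_0$, because $|\dot\Pi|\le C(1+|\Pi|)^2$ forces $1+|\Pi(t)|\ge c/(t-t_0)$.

Define the gain
$$\mu=\sup\big\{\|Dy\|^2:\ \dot y=Fy+B_2w,\ y(0)=0,\ \|w\|=1\big\},\tag{8}$$
where $w$ is deterministic. By the finite-horizon bounded real lemma [13], $\mu<1$ if and only if
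$$\dot\Lambda+F^\top\Lambda+\Lambda F+\Lambda R_2^{-1}\Lambda+D^\top D=0,\qquad\Lambda(T)=0,\tag{9}$$
has a solution on $[0,T]$. Let $\Sigma_N=\frac1N\sum_i\operatorname{Cov}x_i(0)$.

**Theorem 2.1.** If (H1) holds and $\mu<1$, then
$$\Delta_N(\hat\gamma)=\frac1{2N}\Big[\operatorname{tr}(\Lambda(0)\Sigma_N)+\int_0^T\operatorname{tr}(\sigma^\top\Lambda\sigma)dt\Big].$$

*Proof.* Here $v_i=0$ and $d\xi=(F\xi+B_2w)dt+\sigma dW^{(N)}$. Itô's formula for $|\xi|_\Lambda^2$ shows that $\mathcal E_T$ equals $1/N$ times the bracket, minus $\|w-B_2\Lambda\xi\|^2$. $\square$

For a fixed process $u$, $J^{\rm wo}(u)$ is the criterion used in [1]. Assumption (A2′) of [1] says that the cost is uniformly concave in $f$ when $u$ is fixed.

**Theorem 2.2.** Assume (A2′). Then (H1) holds, and the infimum of $J^{\rm wo}/N$ over fixed processes is $V_N$. Let $\hat u$ be the process generated by (4) under any drift for which $\|\xi\|^2=O(1/N)$. Then $\Delta_N(\hat u)=O(1/N)$. One such drift is given by $g=0$, and it makes $\hat u_i$ a function of $(x_i(0),W_i)$ only.

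*Proof.* By [1, Proposition II.2], the equation for $\Pi$ with $S$ replaced by $-R_2^{-1}$ has a solution, denoted there by $-P$. Riccati comparison gives $0\le\Pi\le-P$, so (H1) holds.

Let $(u^*,f^*,\xi^*)$ be generated by $v_i=-D\xi$ and $w=0$. Then $\|\xi^*\|^2=O(1/N)$. The deviations $x_i-x^{(N)}$ are the same as under (4). Hence
$$\delta u:=\hat u_i-u_i^*=-R_1^{-1}B^\top(K\xi-\Pi\xi^*)$$
does not depend on $i$, and $\|\delta u\|^2=O(1/N)$.

Every term in (6) vanishes at $(u^*,f^*)$. At $(u^*+\delta u,f^*+\delta f)$, therefore, $\mathcal E_T$ is a bounded quadratic form in $(\delta u,\delta f)$ that does not depend on $N$. By (A2′) it is at most $-c\|\delta f\|^2$ when $\delta u=0$. So its supremum over $\delta f$ is at most $C\|\delta u\|^2$. Taking $\delta u=0$ also gives $\Delta_N(u^*)=0$. $\square$

**Remark 2.2.** Substitution shows that the consistency system of [1] is solved, in its notation, by
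$$l=0,\qquad v=\Pi\bar x+\phi,\qquad \varphi=v-K\bar x,\qquad \bar s=-v-P\bar x .$$
So the law of [1] is (4). Under the hypotheses of [1], its process satisfies $\|\xi\|^2=O(1/N)$ by [1, Lemma II.2]. Thus Theorem 2.2 contains the main finite-horizon theorem of [1], with a better rate.

### B. Decentralized Strategy Design

Assume (H1) and (H2). This subsection and Appendix A use only (5)–(7), and they allow $\sigma$ to be a continuous function of time.

For deterministic $g,m\in L^2(0,T)$, let
$$\dot y=\bar Ay+B_1m+g,\quad y(0)=0,\qquad z=m+Dy,\qquad w=B_2^{-1}(g-My).\tag{10}$$
Define a quadratic form $q$ and bounded operators $\mathcal A=\mathcal A^*$ and $\mathcal B$ by
$$q(g,m)=\|z\|^2-\|w\|^2=q(g,0)+2\langle m,\mathcal Bg\rangle+\langle m,\mathcal Am\rangle .$$

Let $\mathbb V$ be the Hilbert space of Volterra operators $(\mathcal Kg)(t)=\int_0^tk(t,s)g(s)ds$ with square integrable $r\times n$ kernels. Let $\mathcal Z(\mathcal K)$ be the map $w\mapsto z$ obtained from (10) with $m=\mathcal Kg$. Note that $\mu=\|\mathcal Z(0)\|^2$.

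**Lemma 2.1.** The map $\mathcal Z$ is a smooth bijection of $\mathbb V$. It and its smooth inverse are Lipschitz on bounded sets.

*Proof.* Let $\Phi_0$ and $\Phi_1$ be the input-to-state operators of $\bar A$ and $F-B_1D$. Put $\mathcal Y_0=\Phi_0(B_1\mathcal K+I)$ and $\mathcal Y_1=\Phi_1(B_1\mathcal Z+B_2)$. Then $y=\mathcal Y_0g=\mathcal Y_1w$, so
$$\mathcal Z=(\mathcal K+D\mathcal Y_0)(I-M\mathcal Y_0)^{-1}B_2,\qquad \mathcal K=(\mathcal Z-D\mathcal Y_1)(B_2+M\mathcal Y_1)^{-1}.$$
On bounded sets, $|(\mathcal Y_jh)(t)|\le C\|h\|_t$. The Neumann series for both inverses therefore converge uniformly on bounded sets, and they define causal operators. $\square$

We now introduce the auxiliary problem.

**(PA):** Find $\mathcal P=\min\{\|\mathcal K\sigma\|_2^2:\ \mathcal K\in\mathbb V,\ \|\mathcal Z(\mathcal K)\|\le1\}$.

We call $\mathcal K$ *feasible* if it satisfies the constraint. Equivalently, $q(g,\mathcal Kg)\le0$ for all $g$.

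**Proposition 2.2.** Problem (PA) has a minimizer $\mathcal K^\circ$. There is an $n\times\ell$ matrix function $b=(b_1,\dots,b_\ell)\in L^2$, with $0\le\ell<\infty$, such that
$$k^\circ(t,s)=-\alpha(t)b(s)^\top\Xi,\qquad\alpha=(\mathcal A\mathcal K^\circ+\mathcal B)b,\qquad q(b_j,\mathcal K^\circ b_j)=0.\tag{11}$$
The matrix $\mathcal I(t)=\int_0^tb^\top\Xi b\,ds$ satisfies $|\mathcal I(T)|\le C(\mu-1)_+$. Here $C$ depends only on $T$, the dimensions, and bounds on $\bar A,B_1,B_2^{\pm1},D,M,\sigma,\Xi$.

*Proof.* If $\mu\le1$, take $\mathcal K^\circ=0$ and $\ell=0$. Suppose $\mu>1$.

The operator $\mathcal Z^{-1}(\mathcal Z(0)/\sqrt\mu)$ is feasible, so $\mathcal P\le C(\mu-1)^2$ by Lemma 2.1. The map $m\mapsto y$ is compact, so $q(g,\cdot)$ is weakly lower semicontinuous. The feasible set is thus weakly closed, and a minimizer exists.

Regard the objective as a smooth function $\mathcal H$ of $\mathcal Z$, and put $\mathcal Z^\circ=\mathcal Z(\mathcal K^\circ)$. The constraint $\|\mathcal Z\|^2\le1$ is convex and strictly satisfied at $0$. It is active, since $\mathcal K^\circ\ne0$.

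As $\mathcal Z^\circ$ is compact, $E=\ker(I-\mathcal Z^{\circ*}\mathcal Z^\circ)$ has finite dimension. The subgradients of $\|\cdot\|^2$ at $\mathcal Z^\circ$ are the convex combinations of the functionals $\mathcal X\mapsto2\langle\mathcal Z^\circ h,\mathcal Xh\rangle$, with $h$ a unit vector of $E$. The multiplier rule therefore gives $h_1,\dots,h_\ell\in E$ such that
$$\mathcal H'(\mathcal Z^\circ)\mathcal X+2\sum_j\langle\mathcal Z^\circ h_j,\mathcal Xh_j\rangle=0\qquad\text{for all }\mathcal X\in\mathbb V.\tag{12}$$

Let $b_j$ be the input $g$ that corresponds to $w=h_j$ under $\mathcal K^\circ$. Then $q(b_j,\mathcal K^\circ b_j)=0$. For general $\mathcal K$,
$$q(b_j,\mathcal Kb_j)=\|\mathcal Z(\mathcal K)w_j\|^2-\|w_j\|^2,$$
where $w_j$ depends smoothly on $\mathcal K$. At $\mathcal K^\circ$ the variation of $w_j$ contributes nothing, because $h_j\in E$. So (12) says that $\mathcal K^\circ$ is stationary for $\|\mathcal K\sigma\|_2^2+\sum_jq(b_j,\mathcal Kb_j)$. The stationarity equation is $k^\circ(t,s)\sigma\sigma^\top+\alpha(t)b(s)^\top=0$ for $s<t$, which is (11).

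Finally, $\mathcal X=\mathcal Z^\circ$ in (12) gives $\sum_j\|h_j\|^2\le C\sqrt{\mathcal P}$. Since $\|b_j\|\le C\|h_j\|$, the bound on $\mathcal I(T)$ follows. $\square$

From its own state and past controls, agent $i$ can compute
$$Y_i(t)=e_i(t)-e_i(0)-\int_0^t(\bar Ae_i+B_1v_i)ds=\int_0^t(g\,ds+\sigma dW_i).$$
For feasible $\mathcal K$ and $0<\varepsilon\le\frac12$, let $k_\varepsilon$ be the kernel of $\mathcal K_\varepsilon=\mathcal Z^{-1}((1-\varepsilon)\mathcal Z(\mathcal K))$. Consider the decentralized law
$$v_i(t)=\int_0^tk_\varepsilon(t,s)\,dY_i(s).\tag{13}$$
By (11), $\mathcal K^\circ$ has a realization with $\ell$ states. Each of the maps $\mathcal Z$ and $\mathcal Z^{-1}$ adds $n$ states. For $\mathcal K=\mathcal K^\circ$, the law (13) is thus a linear controller of order at most $\ell+2n$, whatever $N$ is.

**Lemma 2.2.** Under (13), for every drift,
$$\mathcal E_T\le\|\mathcal K\sigma\|_2^2+C\varepsilon+\frac C{N\varepsilon}.$$
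If the initial states are deterministic, the last term can be replaced by $CN^{-1}\log(1/\varepsilon)$.

*Proof.* We have $v_i-v^{(N)}=\int k_\varepsilon\sigma\,d(W_i-W^{(N)})$. So the first term of (6) is at most $\|\mathcal K_\varepsilon\sigma\|_2^2\le\|\mathcal K\sigma\|_2^2+C\varepsilon$.

Put $\mathcal Z_\varepsilon=(1-\varepsilon)\mathcal Z(\mathcal K)$. By linearity $z=\mathcal Z_\varepsilon w+z^0$, where $z^0$ is the response to $(\xi(0),W^{(N)})$ and $\|z^0\|^2\le C/N$. Convexity gives $\|z\|^2\le(1-\varepsilon)\|w\|^2+\|z^0\|^2/\varepsilon$. This proves the first bound.

If $\xi(0)=0$, then $z$ is the integral of the kernel of $\mathcal Z_\varepsilon$ against $w\,dt+B_2^{-1}\sigma dW^{(N)}$. Add independent noise so that the martingale part becomes $\sqrt{C/N}\,\mathsf W$, with $\mathsf W$ a standard Brownian motion. This can only increase $\|z\|^2$.

For adapted $h$ and $\Psi\ge0$, one has $\mathbb E\Psi(\mathsf W+\int h)-\frac12\|h\|^2\le\log\mathbb Ee^{\Psi(\mathsf W)}$ [18]. Let $s_j\le1-\varepsilon$ be the singular values of $\mathcal Z_\varepsilon$. The inequality yields
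$$\|z\|^2-\|w\|^2\le-\frac CN\sum_j\log(1-s_j^2)\le\frac{4C}N\|\mathcal Z_\varepsilon\|_2^2\log\frac1\varepsilon.\qquad\square$$

### C. Asymptotic Optimality

For $N\ge4$, let $\gamma_N^\circ$ be the law (13) with $\mathcal K=\mathcal K^\circ$ and $\varepsilon=N^{-1/2}$, and put $\beta_N=N^{-1/2}$. If the initial states are deterministic, take instead $\varepsilon=1/N$ and $\beta_N=(\log N)/N$.

Let $a=\sup_{\|m\|\le1}(-q(0,m))\ge0$. Undoing the completion of squares gives
$$q(0,m)=\int_0^T\big(|y|_{\hat Q}^2-|Gy|_{R_2}^2+|u|_{R_1}^2\big)dt+|y(T)|_H^2,\tag{14}$$
where $u=R_1^{-1/2}m-R_1^{-1}B^\top Ky$, so that $\dot y=Ay+Bu$ and $y(0)=0$. The convexity condition is the following.

**(H3)** The form (14) is nonnegative, that is, $a=0$.

It holds on every horizon if $G^\top R_2G\le\hat Q$, and in particular if $G=0$.

**Theorem 2.3.** Assume (H1) and (H2).

(i) $\Delta_N(\gamma_N^\circ)\le\frac12\mathcal P+C\beta_N$.

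(ii) If $a|\mathcal I(T)|\le1$, then $\Delta_N^*\ge\frac12\mathcal P-C/N$. Hence $\Delta_N^*\to\frac12\mathcal P$, and
$$0\le\frac1NJ^{\rm wo}(\gamma_N^\circ)-\frac1N\inf_{\gamma\ {\rm decentralized}}J^{\rm wo}(\gamma)\le C\beta_N .$$
The condition holds for every $\mu$ under (H3). It holds for arbitrary $G$ if $\mu\le1+\delta_0$, where $\delta_0>0$ depends only on the quantities listed in Proposition 2.2.

(iii) For arbitrary $G$, $\Delta_N^*\to0$ if $\mu\le1$, and $\liminf_N\Delta_N^*>0$ if $\mu>1$.

(iv) For arbitrary $G$ and $\mu$, the bound $\Delta_N(\gamma)\ge\frac12\mathcal P-C/N$ holds for all affine laws $v_i=v_i^0(t,x_i(0))+\int_0^tk_i\,dY_i$ with square integrable kernels.

*Proof.* See Appendix A. $\square$

## III. Robust Social Control over an Infinite Horizon

### A. Reduction to Finite Horizons

Let $\rho>0$. In (2), drop the terminal cost and integrate over $[0,\infty)$ with weight $e^{-\rho t}$. Drifts satisfy $\mathbb E\int_0^\infty e^{-\rho t}|f|^2dt<\infty$. Laws must be well posed on bounded intervals, and costs may equal $+\infty$. We keep the symbols $V_N$, $\Delta_N$ and $\Delta_N^*$.

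**Problem (PI):** Minimize the discounted worst-case social cost over decentralized laws.

In (3), set $H=0$ and $T=\tau$, and replace $d/dt$ by $d/dt-\rho$. Denote the solution at time zero by $(K_\tau,\Pi_\tau,\phi_\tau,\phi_{0,\tau})$.

**(H4)** These quantities exist for all $\tau$ and are bounded in $\tau$.

The functions $|x|^2_{K_\tau}$ and $|x|_{\Pi_\tau}^2+2\phi_\tau^\top x+\phi_{0,\tau}$ are twice the deterministic values of the deviation problem and the mean game. They are nonnegative. They are nondecreasing in $\tau$, since the adversary may switch to $f=0$. Under (H4) the coefficients therefore converge to a stationary solution $(K,\Pi,\phi,\phi_0)$. We use it to define $\hat\gamma,\bar A,D,M,F$.

The infinite-horizon hypotheses of [1] imply (H4), because the zero control then bounds both values.

Write $X_\rho=X-\frac\rho2I$, and multiply $e_i,\xi,v_i,w,z,g$ by $e^{-\rho t/2}$. Then (5) holds with $\bar A_\rho$ and $e^{-\rho t/2}\sigma$ in place of $\bar A$ and $\sigma$. Define $\mathcal E_t$ by (6) in these variables.

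**Proposition 3.1.** Under (H4), identity (7) holds with $t$ ranging over $[0,\infty)$.

*Proof.* Let $U_\tau$ be the discounted analogue of $U(0,\cdot)$ for horizon $\tau$, and let $U=\lim_\tau U_\tau\ge0$. By Itô's formula, the average cost on $[0,t]$ equals
$$\mathbb EU(\mathbf x(0))+\tfrac12\mathcal E_t-e^{-\rho t}\mathbb EU(\mathbf x(t)).$$
Hence $J^{\rm wo}/N\le\mathbb EU(\mathbf x(0))+\frac12\sup_{t,f}\mathcal E_t$.

Conversely, after time $t$ the adversary can use its saddle feedback for horizon $\tau$, followed by $f=0$. The remaining average cost is then at least $e^{-\rho t}\mathbb EU_\tau(\mathbf x(t))$. Letting $\tau\to\infty$ gives equality. The supremum is nonnegative and vanishes for $v_i=-D\xi$, so $V_N=\mathbb EU(\mathbf x(0))$. $\square$

Let $\mu_T$ and $\mathcal P_T$ be the gain (8) and the value of (PA) for the rescaled system on $[0,T]$. Both are nondecreasing in $T$, by causality. Denote their limits by $\mu_\infty$ and $\mathcal P_\infty$.

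Let $T_*$ be the escape time of
$$\frac{d\Lambda_\tau}{d\tau}=F_\rho^\top\Lambda_\tau+\Lambda_\tau F_\rho+\Lambda_\tau R_2^{-1}\Lambda_\tau+D^\top D,\qquad\Lambda_0=0.\tag{15}$$
By the bounded real lemma, $T_*$ is the first $T$ with $\mu_T=1$.

### B. Asymptotic Optimality

**(H5)** $\bar A_\rho$ and $A_c=\bar A_\rho-B_1D$ are Hurwitz.

This holds if $A_\rho$ is Hurwitz, as assumed in [1], and $G^\top R_2G\le\hat Q$. Indeed,
$$A_c^\top\Pi+\Pi A_c=-\Pi B_1B_1^\top\Pi-M^\top R_2M-(\hat Q-G^\top R_2G).$$
An eigenvector of $A_c$ whose eigenvalue has nonnegative real part is then annihilated by $B_1^\top\Pi$. It is thus an eigenvector of $A_\rho$ with the same eigenvalue, which is impossible. The same argument with $K$ applies to $\bar A_\rho$.

**Theorem 3.1.** Assume (H4).

(i) $\mu_\infty\le1$ if and only if (15) has a nonnegative stationary solution. If $\Lambda$ is the smallest one, then
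$$\Delta_N(\hat\gamma)=\frac1{2N}\big[\operatorname{tr}(\Lambda\Sigma_N)+\rho^{-1}\operatorname{tr}(\sigma^\top\Lambda\sigma)\big].$$

(ii) If (H2) holds and $\mu_\infty>1$, then $\liminf_N\Delta_N^*>0$.

(iii) If (H2) and (H5) hold and $G^\top R_2G\le\hat Q$, then $\Delta_N^*\to\frac12\mathcal P_\infty<\infty$. Linear laws attain this limit.

**Theorem 3.2.** Fix $\rho$ and the moment bound in (A0). Take a reference model satisfying (H2) and (H4), with $\mu_\infty=1$ and with $\bar A$, $A_c$ and $F_\rho$ Hurwitz. There are $c,C>0$ and a neighborhood of its matrices $(\bar A,B_1,B_2,D,M,\sigma)$ with the following property. Every model satisfying (H4), with matrices in this neighborhood and $\mu_\infty>1$, obeys
$$ce^{-\rho T_*}\le\liminf_N\Delta_N^*\le\limsup_N\Delta_N^*\le Ce^{-\rho T_*},\qquad 1+T_*\ge c(\mu_\infty-1)^{-1/(2n)}.$$

*Proofs.* See Appendix B. $\square$

## IV. Examples

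*Example 1.* Take the data of [1]: $A=B=R_1=R_2=Q=H=1$, $G=-1.5$, $\Gamma=0.5$, $\eta=0$. The hypotheses of [1] are verified there up to time $0.7$, and (A2′) fails for $T\ge2$.

Here $S=0$, so (H1) always holds. In the variable $s=T-t$, we have $K=1+\sqrt2\tanh(\sqrt2s)$, and $X=\Pi+\Lambda$ solves
$$X'=(X-K)^2-X+\tfrac14,\qquad X(0)=1 .$$
Since $K$ is a supersolution, $0\le\Lambda\le K$. So $\mu<1$, and Theorem 2.1 gives a feedback loss of $O(1/N)$ on every finite horizon.

*Example 2.* Take $A=G=H=\eta=0$, $B=R_1=Q=\Gamma=\sigma=1$ and $R_2=\theta$. Then $P=\Pi=0$, and the nonsymmetric Riccati equation of [1] has the zero solution. Its consistency system has the unique solution with $\bar x\equiv\bar x_0$, and its reduced problem is convex. So all its finite-horizon hypotheses hold.

However, $F=D=-\tanh(T-t)$. A constant $w$ in (8) gives $\liminf_{T\to\infty}\mu\ge1/\theta$. For $\theta<1$ and large $T$, no decentralized feedback law approaches the centralized value. Since (H3) holds, $\gamma_N^\circ$ solves (PF) up to $O(\beta_N)$ per agent.

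On the infinite horizon with $\rho=3/2$, we get $K=1/2$, $F_\rho=-5/4$, $A_c=-3/4$ and $\mu_\infty=4/(25\theta)$. For $\theta\ge4/25$ the loss is $O(1/N)$. For $\theta<4/25$, put $\delta=\sqrt{\mu_\infty-1}$. Integrating (15) gives $T_*=\frac4{5\delta}(\pi-\arctan\delta)$. Theorems 3.1 and 3.2 yield
$$\lim_N\Delta_N^*\asymp\exp\Big(-\frac{6\pi}{5\sqrt{\mu_\infty-1}}\Big)\qquad\text{as }\theta\uparrow4/25 .$$

## V. Concluding Remarks

With nondegenerate noise and a finite centralized value, one gain decides whether own-state feedback can approach the centralized robust optimum. Beyond the threshold, the decentralized problem is solved asymptotically under the conditions of Theorems 2.3(ii) and 3.1(iii).

Two questions remain open. When $a|\mathcal I(T)|>1$, we have proved asymptotic optimality of $\gamma_N^\circ$ only among affine laws, and we do not know whether nonlinear laws can do better. We also have not shown that the rates $\beta_N$ are sharp.

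## Appendix A: Proof of Theorem 2.3

Part (i) follows from Lemma 2.2. For the lower bounds, fix a decentralized law with $L=2\Delta_N(\gamma)<\infty$.

*Step 1: Deterministic common inputs.* Given a deterministic $g\in L^2$, the adversary can choose $B_2w=g-M\xi$. The equations (5) then decouple.

By (H2) and Girsanov's formula for equations with almost surely square integrable drift [19, Ch. 7], the paths $x_i$ are independent. The likelihood ratio of $x_i|_{[0,t]}$ under $g$, relative to another input $\bar g$, is
$$\exp\Big(\int_0^t(g-\bar g)^\top\Xi\,(dY_i-\bar g\,ds)-\frac12\int_0^t|g-\bar g|_\Xi^2ds\Big).\tag{A.1}$$

From (5), $\mathbb E|\xi(t)|^2\le C(1+\|g\|_t^2+\|z\|_t^2)$. Also $\|w\|_t^2\le C(\|g\|_t^2+\|\xi\|_t^2)$, and $\mathcal E_t\le L$ by (7). Gronwall's inequality bounds $\|z\|_t^2$, and then (6) gives
$$\frac1N\sum_i\|v_i\|_t^2\le C(1+L+\|g\|_t^2).\tag{A.2}$$

Let $m=\mathbb Ev^{(N)}$ and $\nu^2=\frac1N\sum_i\|v_i-\mathbb Ev_i\|^2$. By independence, $\|v^{(N)}-m\|^2=\nu^2/N$. So the first term of (6) is at least $(1-1/N)\nu^2$, and $\|w-\mathbb Ew\|^2\le C(1+\nu^2)/N$. The means satisfy (10). Hence
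$$L\ge\nu^2+q(g,m)-C(1+\nu^2)/N.\tag{A.3}$$

For an affine law, $m=m^0+\mathcal K^{(N)}g$. The variance $\nu^2$ does not depend on $g$, and $\nu^2\ge\|\mathcal K^{(N)}\sigma\|_2^2$. Scaling $g$ in (A.3) shows that $\mathcal K^{(N)}$ is feasible, so $\nu^2\ge\mathcal P$. Solving a linear Volterra equation gives a $g$ with $w=0$ in (10), for which $q(g,m)\ge0$. This proves (iv).

*Step 2: Gaussian averaging.* Fix any $n\times\ell$ matrix function $b\in L^2$, and put $\mathcal I(t)=\int_0^tb^\top\Xi b\,ds$. We average (A.3) over
$$g=\bar g+bZ,\qquad Z\sim\mathcal N(0,I_\ell).$$
From now on, expectations include $Z$, and constants may depend on $b$. Integrability follows from (A.2).

Put $\bar m=\mathbb Ev^{(N)}$ and $\tilde m=\mathbb E[v^{(N)}|Z]-\bar m$. The average of $q(g,m)$ is $q(\bar g,\bar m)+\mathbb Eq(bZ,\tilde m)$.

We choose $\bar g$ to make the first term almost nonnegative. Let $\bar y$ solve (10) with inputs $(\bar g,\bar m)$, with $\bar y=0$ at negative times. Set
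$$\bar g(t)=M(t)\bar y(t-1/N).$$
This defines $\bar g$ interval by interval, since $\bar m$ depends causally on $\bar g$. By (A.2) and Gronwall's inequality,
$$\|\bar g\|^2+\|\bar m\|^2+\|\dot{\bar y}\|^2\le C(1+L).$$
Thus $q(\bar g,\bar m)\ge-\|B_2^{-1}(\bar g-M\bar y)\|^2\ge-C(1+L)/N$. We obtain
$$L+\frac{C(1+L)}N\ge\frac1N\sum_i\|v_i-\mathbb E[v_i|Z]\|^2+\mathbb Eq(bZ,\tilde m).\tag{A.4}$$

*Step 3: What one agent can learn.* Put
$$\psi_i(t)=\int_0^tb^\top\Xi\,(dY_i-\bar g\,ds)=\mathcal I(t)Z+n_i(t).$$
The noise term $n_i(t)$ is independent of $Z$ and has law $\mathcal N(0,\mathcal I(t))$. By (A.1), the conditional law of $Z$ given $x_i|_{[0,t]}$ is
$$\mathcal N\big((I+\mathcal I(t))^{-1}\psi_i(t),\ (I+\mathcal I(t))^{-1}\big).$$
Hence $n_i(t)-Z$ has conditional mean zero. For every square integrable function $\zeta$ of $x_i|_{[0,t]}$, this gives
$$\mathbb E[\zeta\,n_i(t)^\top]=\mathbb E[\zeta Z^\top].\tag{A.5}$$

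For jointly Gaussian vectors, the maximal correlation over all square integrable functions equals the largest canonical correlation [20]. For $(Z,\psi_i(t))$ its square is $|\mathcal I(t)|/(1+|\mathcal I(t)|)$. The conditional law above depends on the path only through $\psi_i(t)$. So the same bound holds for $Z$ and $x_i|_{[0,t]}$. Decomposing the variance of $\zeta$, we get
$$\mathbb E\big|\mathbb E[\zeta|Z]-\mathbb E\zeta\big|^2\le|\mathcal I(t)|\;\mathbb E\big|\zeta-\mathbb E[\zeta|Z]\big|^2.\tag{A.6}$$

*Step 4: Proof of (ii).* Take $b$ and $\alpha$ from (11). The process $\zeta_i=v_i+\alpha\psi_i$ is adapted to $x_i$. Since $\mathcal K^\circ b=-\alpha\mathcal I$,
$$v_i=(\mathcal K^\circ b)Z-\alpha n_i+\zeta_i,\qquad\|\alpha n_i\|^2=\mathcal P .$$
Put
$$\tilde\zeta=\mathbb E[\zeta^{(N)}|Z]-\mathbb E\zeta^{(N)},\qquad \mathcal R=\frac1N\sum_i\|\zeta_i-\mathbb E[\zeta_i|Z]\|^2 .$$
By (A.5), the first term on the right of (A.4) equals
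$$\mathcal P-2\langle\tilde\zeta,\alpha Z\rangle+\mathcal R .$$
We have $\tilde m=(\mathcal K^\circ b)Z+\tilde\zeta$. By (11), the second term equals
$$2\langle\tilde\zeta,\alpha Z\rangle+\langle\tilde\zeta,\mathcal A\tilde\zeta\rangle .$$
The cross terms cancel. Jensen's inequality and (A.6) give $\|\tilde\zeta\|^2\le|\mathcal I(T)|\mathcal R$. Therefore
$$L+C(1+L)/N\ge\mathcal P+(1-a|\mathcal I(T)|)\mathcal R\ge\mathcal P .$$
This gives $L\ge\mathcal P-C/N$. The two sufficient conditions follow from $a=0$ and from Proposition 2.2, respectively.

*Step 5: Proof of (iii).* If $\mu\le1$, then $\mathcal P=0$ and (i) applies.

For the converse, take any $b$ with $\ell=1$ and $2a\mathcal I(T)\le1$. Let $\nu_t^2=\frac1N\sum_i\mathbb E|v_i(t)-\mathbb E[v_i(t)|Z]|^2$. By (A.6), $\mathbb E|\tilde m(t)|^2\le\mathcal I(t)\nu_t^2$. The right side of (A.4) is thus at least
$$q(b,0)+\int_0^T\Big(\tfrac12\nu_t^2-2\nu_t\sqrt{\mathcal I(t)}\,|(\mathcal Bb)(t)|\Big)dt .$$
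Minimizing over $\nu_t$ gives
$$\liminf_N2\Delta_N^*\ge q(b,0)-2\int_0^T\mathcal I(t)|(\mathcal Bb)(t)|^2dt.\tag{A.7}$$
If $\mu>1$, some $b$ has $q(b,0)>0$. The first term in (A.7) is quadratic in $b$ and the second is quartic. A small multiple of $b$ therefore makes the right side positive. $\square$

## Appendix B: Proofs of Theorems 3.1 and 3.2

By Proposition 3.1, the lower bounds of Appendix A apply to the rescaled system on every $[0,T]$.

*Proof of Theorem 3.1.* (i) Suppose $\mu_\infty\le1$. Since $B_2$ is invertible, any $x$ can be reached from $0$ in unit time with energy at most $C|x|^2$. So every trajectory of $\dot y=F_\rho y+B_2w$ from $x$ satisfies $\|Dy\|_\tau^2-\|w\|_\tau^2\le C|x|^2$. This gives $0\le\Lambda_\tau\le CI$. Hence $\Lambda_\tau$ exists for all $\tau$ and increases to a stationary solution.

Conversely, any nonnegative stationary solution dominates $\Lambda_\tau$, so $\mu_T<1$ for all $T$.

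As in Theorem 2.1, under $\hat\gamma$ we have
$$N\sup_f\mathcal E_T=\operatorname{tr}(\Lambda_T\Sigma_N)+\int_0^Te^{-\rho t}\operatorname{tr}(\sigma^\top\Lambda_{T-t}\sigma)dt .$$
Letting $T\to\infty$ gives the formula.

(ii) Some $\mu_T$ exceeds one, and Step 5 of Appendix A applies.

(iii) On $[0,T]$, identity (14) holds in the rescaled variables with $\Pi\ge0$ in place of $H$. So $a=0$, and Step 4 gives $\liminf_N2\Delta_N^*\ge\mathcal P_T$ for every $T$.

The kernel $-De^{A_c(t-s)}$ has $\mathcal Z=0$. By (H5) its cost is bounded in $T$, so $\mathcal P_\infty<\infty$. Take a weak limit of minimizers along a sequence $T\to\infty$. This gives a kernel $k$ that is feasible on every $[0,T]$ and has total cost at most $\mathcal P_\infty$.

Fix $T$. On $[0,T]$, use (13) with this kernel and $\varepsilon=N^{-1/2}$. Afterwards use $v_i=-De_i$, which makes $z=0$. By Lemma 2.2 and the stability of $A_c$,
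$$2\Delta_N\le\mathcal P_\infty+C_TN^{-1/2}+C\Big(e^{-\rho T}+\frac1N\sum_i\mathbb E|e_i(T)-\xi(T)|^2\Big).\tag{B.1}$$
On $[0,T]$, the deviations $e_i-\xi$ evolve with the Hurwitz matrix $\bar A_\rho$ and decaying noise. As $N\to\infty$, the variance of their control input tends in $L^1(0,T)$ to a function determined by $k$, which is integrable on $[0,\infty)$. So the last term of (B.1) vanishes as $N\to\infty$ and then $T\to\infty$. A diagonal choice of $T$ completes the proof. $\square$

Two lemmas are needed for Theorem 3.2. Their constants are uniform in a small neighborhood of the reference model.

**Lemma B.1.** $\mu_\infty-\mu_T\ge c(1+T)^{-2n}$.

*Proof.* Let $\mathsf G(\omega)=D(i\omega-F_\rho)^{-1}B_2$, so that $\mu_\infty=\sup_\omega|\mathsf G(\omega)|^2$. Put $\mathsf S=\mu_\infty I-\mathsf G^*\mathsf G$. Then $0\le\mathsf S\le\mu_\infty I$, and Schur's determinant formula gives
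$$\det\mathsf S(\omega)=\mu_\infty^n\,|\chi(i\omega)|\,/\,|\det(i\omega-F_\rho)|^2 .$$
Here $\chi$ is monic of degree $2n$ with bounded roots. For $\delta\le1$, it follows that $\mathsf S\ge c\delta^{2n}I$ outside a set of frequencies of measure at most $4n\delta$.

If $w$ is supported in $[0,T]$, its Fourier transform satisfies $|\hat w|^2\le T\|w\|^2$. With $\delta=1/(2n(1+T))$, the exceptional set carries less than half of the energy of $w$. Parseval's identity gives the claim. $\square$

Since $\mu_{T_*}=1$, this proves the bound on $T_*$ in Theorem 3.2. As $\mu_\infty$ is continuous near the reference model, it also shows that $T_*\to\infty$ when a model approaches the reference.

A maximizer in (8) on $[0,T_*]$ has the form $w=B_2p$, where $X=(y,p)$ solves
$$\dot X=\mathbb HX,\qquad\mathbb H=\begin{pmatrix}F_\rho&R_2^{-1}\\-D^\top D&-F_\rho^\top\end{pmatrix},\qquad y(0)=0,\quad p(T_*)=0 .$$
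Normalize it by $|y(T_*)|=1$.

**Lemma B.2.** There is $\kappa\in(0,\rho/4)$ such that
$$|X(t)|\le Ce^{\kappa(T_*-t)}\ \text{ on }[0,T_*],\qquad d_*:=\int_0^1|De^{F_\rho s}y(T_*)|^2ds\ge c .$$

*Proof.* Choose $\kappa<\rho/4$ so that, at the reference model, all eigenvalues of $F_\rho$ and all stable eigenvalues of $\mathbb H$ have real part below $-2\kappa$. For nearby models, split $\mathbb R^{2n}=E_s\oplus E_c$ spectrally, where $E_s$ continues the stable subspace of the reference. For $t\ge0$, $e^{t\mathbb H}$ has norm at most $Ce^{-\kappa t}$ on $E_s$, and $e^{-t\mathbb H}$ has norm at most $Ce^{\kappa t}$ on $E_c$.

We claim that at the reference model $E_s$ contains no vector $(0,p_0)$ with $p_0\neq0$. The trajectory from such a vector decays, and $\frac d{dt}p^\top y=|w|^2-|Dy|^2$. So its payoff $\int_0^\infty(|Dy|^2-|w|^2)dt$ is zero. Now first steer the state from $0$ to $\varepsilon p_0$ in unit time, and then apply the same $w$. The payoff becomes $2\varepsilon|p_0|^2+O(\varepsilon^2)$. This contradicts $\mu_\infty=1$, and the claim follows.

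The transversality persists for nearby models. Thus $y(0)=0$ implies $|X_s(0)|\le C|X_c(0)|\le Ce^{\kappa T_*}$. Propagating $X_s$ forward and $X_c$ backward gives the first bound.

Suppose the second bound fails in every neighborhood. Along a sequence of models tending to the reference, $y(T_*)$ then converges to a unit vector $x$ with $De^{F_\rho s}x\equiv0$. In that case $e^{-s\mathbb H}(x,0)=(e^{-sF_\rho}x,0)$. Since $T_*\to\infty$, the first bound gives $|e^{-sF_\rho}x|\le Ce^{\kappa s}$ for all $s\ge0$. Hence $1\le Ce^{-2\kappa s}e^{\kappa s}$ for all $s\ge0$, which is false. $\square$

*Proof of Theorem 3.2.* For the upper bound, use $\hat\gamma$ until a time $T<T_*$ and $v_i=-De_i$ afterwards. The interval $[0,T]$ contributes $O(1/N)$, since $\mu_T<1$. The remainder is bounded by the last term of (B.1). That term is at most $Ce^{-\rho T}$, because $\bar A$ is Hurwitz. Let $N\to\infty$ and then $T\uparrow T_*$.

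For the lower bound, take $T=T_*+1$ and extend the maximizer by $w=0$ on $[T_*,T]$. Put
$$b=\sqrt\lambda\,(My+B_2w),\qquad\lambda=\varepsilon e^{-\rho T_*}.$$
Then $q(b,0)=\lambda d_*$.

In the rescaled system, $\Xi(t)=e^{\rho t}(\sigma\sigma^\top)^{-1}$. So Lemma B.2 gives
$$\mathcal I(t)\le C\varepsilon e^{-(\rho-2\kappa)(T_*-t)} .$$
From (10),
$$\mathcal Bb=\sqrt\lambda\,\big[Dy+B_1^\top\Phi_0^*(D^\top Dy+M^\top B_2^{-1}w)\big].$$
The operator $\Phi_0^*$ is anticausal with an exponentially decaying kernel. Hence $|(\mathcal Bb)(t)|^2\le C\lambda e^{2\kappa(T_*-t)}$. Also $a\le\|B_2^{-1}M\Phi_0B_1\|^2\le C$, uniformly in $T$.

For a small fixed $\varepsilon$ we therefore have $2a\mathcal I(T)\le1$. Since $4\kappa<\rho$, (A.7) yields
$$\liminf_N2\Delta_N^*\ge\lambda(d_*-C\varepsilon)\ge ce^{-\rho T_*}.\qquad\square$$
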